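# Proximal Policy Optimization in the Exact Wasserstein Geometry of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study when a proximal step for a Gaussian mixture model (GMM) policy can be taken in the true 2-Wasserstein geometry instead of a componentwise surrogate. We give a randomized algorithm that approximates the damped Wasserstein metric of a GMM within a factor $1\pm\varepsilon$, in all directions at once. Its running time is polynomial in the dimension, the number of components, the size of the means and logits, the condition number, the inverse damping and $1/\varepsilon$. The same output approximates the damped squared distance for all short steps.

We then prove that the polynomial dependence on the condition number and on the damping is necessary under standard complexity assumptions. Approximating the Wasserstein distance between two GMMs within a factor $2^{N^c}$, where $N$ is the input length, is PSPACE-hard for diagonal covariances. It is NP-hard even for nearly uniform mixtures of nearly standard spherical Gaussians.

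## 1 Introduction

Policy optimization methods improve a policy while keeping it near its predecessor. Trust region, proximal and constrained policy optimization measure nearness through likelihood ratios (Schulman et al., 2015, 2017; Achiam et al., 2017). The Wasserstein distance $W_2$ also accounts for how far actions move, and has been used in natural gradient and proximal methods (Moskovitz et al., 2021; Zhu et al., 2026).

Wang et al. (2020) proposed Riemannian proximal policy optimization, with GMM policies and a Wasserstein proximal term. For computational reasons they replaced $W_2$ by an optimal transport problem between components (Chen et al., 2019; see also Delon and Desolneux, 2020; Piening and Beinert, 2025). This surrogate is least accurate for the short steps that a proximal method takes. When weight $t$ moves between two distinct components, its square is of order $t$, while $W_2^2$ is of order $t^2$.

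The coefficient of $t^2$ is the Wasserstein metric, also called the Wasserstein information matrix. It has an explicit formula in one dimension (Chen and Li, 2020), where its small-variance limit for GMMs is also known (Li and Zhao, 2023). In higher dimensions it is defined by an elliptic equation. The kernel estimator of Arbel et al. (2020) has convergence rates under regularity conditions on the solution of that equation. We know of no earlier guarantee polynomial in both the dimension and the number of components.

On the negative side, Taşkesen et al. (2022) showed that optimal transport from a product distribution is #P-hard at high precision. Such a result does not exclude good approximations. For comparison, the total variation distance between mixtures of discrete product distributions can be approximated to relative error in polynomial time (Bhattacharyya et al., 2026).

In this paper we compute the damped metric in fully polynomial time (Theorem 1). The difficulty is that components may communicate only through regions of exponentially small probability. These regions dominate the metric, but samples from the policy almost never visit them. We reduce the elliptic equation, with relative error, to an electrical network on the components, and estimate the network by simulations started inside those regions.

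We also show that no efficiently computable surrogate is within even an exponential factor of $W_2$ on all GMMs, unless standard complexity classes collapse (Theorems 2 and 3).

Several ingredients have precedents. Splitting a diffusion into motion within and between components underlies Markov chain decomposition (Madras and Randall, 2002; Ge et al., 2018) and Markov state models (Sarich et al., 2010). Maximum spanning trees are a classical preconditioner, due to Vaidya. Our reductions start from quantified Boolean formulas (Stockmeyer and Meyer, 1973), with reusable quantifier gadgets in the spirit of Hearn and Demaine (2005), and from norm maximization over polytopes (Bodlaender et al., 1990).

## 2 Preliminaries

### 2.1 Reinforcement learning

Consider a Markov decision process with actions $x\in\mathbb R^d$, bounded rewards and discount factor $\gamma$. Write $J(\pi)$ for the return, $A_\pi$ for the advantage and $\rho_\pi=\sum_t\gamma^t\,\mathrm{Law}(s_t)$ for the visit frequencies. With $\bar A(s)=E_{x\sim\pi'(\cdot\mid s)}A_\pi(s,x)$, we have $J(\pi')-J(\pi)=\int\bar A\,d\rho_{\pi'}$ (Kakade and Langford, 2002). Proximal methods maximize $L_\pi(\pi')=\int\bar A\,d\rho_\pi$ minus a penalty.

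### 2.2 Wasserstein space

For a positive probability density $p$, let $\langle u,u'\rangle=\int uu'p$ and $\mathcal E(u)=\int|\nabla u|^2p$. For $f$ with $\int f=0$, define

$$
\|f\|_{-1}^2=\sup_{u\in H^1(p)}\Big\{2\int uf-\mathcal E(u)\Big\}=\sup_u\frac{(\int uf)^2}{\mathcal E(u)}. \tag{1}
$$

If $q$ is a probability density with $q\ge cp$, where $0\le c\le1$, then (Peyre, 2018)

$$
W_2(p,q)\le\frac{2}{1+\sqrt c}\,\|q-p\|_{-1}. \tag{2}
$$

Conversely, if $\|\nabla^2u\|\le H$ everywhere, Taylor's formula along an optimal coupling gives

$$
2\int u(q-p)-\mathcal E(u)\le(1+H)\,W_2^2(p,q). \tag{3}
$$

## 3 Gaussian mixture policies and their Wasserstein metric

Fix a state and write the policy as $p=\sum_{i=1}^Kp_i$, where $p_i=\alpha_i\phi_i$ and $\phi_i=\mathcal N(\mu_i,S_i)$. Let $r_i=p_i/p$. Define the *overlaps* $o_{ij}=\int\min(p_i,p_j)$.

**Assumption 1.** Actions are scaled so that the smallest eigenvalue among the $S_i$ is $1$. The largest is $\kappa$. For some $R\ge1$, all components satisfy $|\mu_i|\le R\sqrt\kappa$ and $\alpha_i\ge e^{-R}$.

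This only names parameters. It requires neither separation nor overlap of the components.

A *step* is $v=(\dot\alpha_i,\dot\mu_i,B_i)_{i\le K}$, with $\sum_i\dot\alpha_i=0$ and $B_i$ symmetric. It leads to the mixture $p^v$ with weights $\alpha_i+\dot\alpha_i$, means $\mu_i+\dot\mu_i$ and covariances $(I+B_i)S_i(I+B_i)$. The first-order change of the density is $f_v=\sum_ip_ih_i$, where

$$
h_i(x)=\dot\alpha_i/\alpha_i+(x-\mu_i)^\top S_i^{-1}\big(\dot\mu_i+B_i(x-\mu_i)\big)-\operatorname{tr}B_i .
$$

The Wasserstein metric is $G(v)=\|f_v\|_{-1}^2$. It is singular when components coincide, so we damp it, as is usual for natural gradients:

$$
G_\lambda=G+\lambda G_*,\qquad
G_*(v)=\kappa\sum_i\frac{\dot\alpha_i^2}{\alpha_i}+\sum_i\alpha_i\big(|\dot\mu_i|^2+\operatorname{tr}B_iS_iB_i\big).
$$

The first sum is the Fisher metric of the weights. The second is the cost of transporting each component separately.

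Write $\dot\alpha(U)=\sum_{i\in U}\dot\alpha_i$. A step is *$\omega$-short* if $|\dot\mu_i|,\|B_i\|_F\le\omega$ for all $i$, and

$$
|\dot\alpha(U)|\le\omega\max_{i\in U,\,j\notin U}o_{ij}
\qquad\text{for all }\emptyset\ne U\subsetneq[K].
$$

The last condition limits the mass sent across each bottleneck. It holds automatically when the weights are fixed.

We use two elementary inequalities. The Gaussian Poincaré inequality gives

$$
\sum_i\int(u-E_{\phi_i}u)^2p_i\le\kappa\,\mathcal E(u). \tag{4}
$$

For any numbers $a_i,a_j$, a pointwise comparison gives

$$
\int(u-a_i)^2p_i+\int(u-a_j)^2p_j\ge\tfrac12o_{ij}(a_i-a_j)^2. \tag{5}
$$

## 4 Proximal method in the exact Wasserstein metric

### 4.1 A fully polynomial approximation of the metric

Let $\mathcal D=\Delta+\nabla\log p\cdot\nabla$ be the Langevin generator. For $\eta>0$, let $T=\eta(\eta-\mathcal D)^{-1}$. This self-adjoint Markov operator runs the diffusion for an exponential time of mean $1/\eta$.

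Let $\mathsf L$ be the Laplacian of the network on $[K]$ with conductances $\langle r_i,Tr_j\rangle\ge0$, and let $\mathsf L^+$ be its pseudoinverse.

**Lemma 1.** Let $g=f/p\in L^2(p)$ with $\int f=0$. Put $b_i=\langle g,Tr_i\rangle$ and

$$
\Phi(f)=\eta^{-1}\big(\langle g,Tg\rangle+b^\top\mathsf L^+b\big).
$$

Then $\Phi(f)\le\|f\|_{-1}^2\le(1+\eta\kappa)\Phi(f)$. Moreover, $a^\top\mathsf La\ge\frac12o_{ij}(a_i-a_j)^2$ for all $a\in\mathbb R^K$ and $i\ne j$.

Thus simulations of duration about $\kappa/\varepsilon$ determine the metric, even when the diffusion needs exponential time to mix.

To estimate the small conductances we change basis. Let $\hat o_{ij}$ be within a factor $2$ of $o_{ij}$, and take a maximum spanning tree for these weights. Deleting a tree edge $e$ splits $[K]$ into $U_e$ and its complement. Define

$$
M_{ee'}=\frac{\mathbf 1_{U_e}^\top\mathsf L\,\mathbf 1_{U_{e'}}}{\sqrt{\hat o_e\hat o_{e'}}},
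\qquad
\tilde b_e=\frac{b(U_e)}{\sqrt{\hat o_e}}.
$$

The indicators $\mathbf 1_{U_e}$ and the constant vector form a basis, so $b^\top\mathsf L^+b=\tilde b^\top M^{-1}\tilde b$.

Both $g_v=f_v/p$ and $\tilde b(v)$ are linear in $v$. We extend them by dropping the constraint $\sum_i\dot\alpha_i=0$. Fix a $G_*$-orthonormal basis $\mathcal B$ of this larger space in which each vector changes only one component.

**Lemma 2.** For $v,v'\in\mathcal B$ and tree edges $e,e'$, the numbers

$$
\langle g_v,Tg_{v'}\rangle,\qquad M_{ee'},\qquad
\tilde b_e(v)-\dot\alpha(U_e)/\sqrt{\hat o_e}
$$

can be estimated within $\delta$, with probability $1-\vartheta$, in time $\mathrm{poly}(d,K,R,\kappa,1/\eta,1/\delta,\log(1/\vartheta))$.

**Lemma 3.** For $\delta\in(0,1)$ there is $\omega\ge1/\mathrm{poly}(d,K,R,\kappa,1/\delta)$ such that every $\omega$-short step satisfies

$$
|W_2^2(p,p^v)-G(v)|\le\delta\,\big(G(v)+G_*(v)\big).
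$$

> **Algorithm 1. Approximation of the damped Wasserstein metric**
>
> 1. Set $\eta=\varepsilon/(20\kappa)$. Estimate the overlaps and build the spanning tree.
> 2. Estimate the numbers in Lemma 2 to inverse-polynomial accuracy.
> 3. Return the quadratic form $\hat G$ obtained by inserting these estimates into
> $$\eta^{-1}\big(\langle g_v,Tg_v\rangle+\tilde b(v)^\top M^{-1}\tilde b(v)\big)+\lambda G_*(v).$$

**Theorem 1.** Under Assumption 1, let $\varepsilon,\lambda,\vartheta\in(0,1)$. Algorithm 1 runs in time $\mathrm{poly}(d,K,R,\kappa,1/\lambda,1/\varepsilon,\log(1/\vartheta))$. With probability at least $1-\vartheta$, the following statements hold.

(a) For every step $v$,

$$
(1-\varepsilon)G_\lambda(v)\le\hat G(v)\le(1+\varepsilon)G_\lambda(v).
$$

(b) For some $\omega\ge1/\mathrm{poly}(d,K,R,\kappa,1/\lambda,1/\varepsilon)$ and every $\omega$-short step, the same bounds hold with $W_2^2(p,p^v)+\lambda G_*(v)$ in place of $G_\lambda(v)$.

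All proofs are given in the Appendix.

### 4.2 Lower bound on policy improvement

Theorem 1 makes the usual improvement bound computable with the true distance.

**Corollary 1.** Suppose that $A_\pi(s,\cdot)$ is $L_A$-Lipschitz, and that the transition law is $L_P$-Lipschitz in the action with respect to total variation. Suppose that Theorem 1(b) holds at each state $s$, and that $\pi'$ arises from $\omega$-short steps $v_s$. Then

$$
J(\pi')-J(\pi)\ge L_\pi(\pi')-\frac{2\gamma L_AL_P}{(1-\gamma)^2(1-\varepsilon)}\,\sup_s\hat G_s(v_s).
$$

### 4.3 Implementation of the proximal step

Let $\ell$ be the differential of $L_\pi$ and let $\beta>0$. The maximizer $\hat v$ of $\ell(v)-\frac\beta2\hat G(v)$ is found by one linear solve. By Theorem 1(a), the exact damped natural gradient step $v^*$ satisfies

$$
G_\lambda(\hat v-v^*)\le\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^2G_\lambda(v^*).
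$$

The bounds in (a) are preserved by summing over states and by linear changes of parameters. They therefore apply when a neural network outputs the GMM.

We count arithmetic operations, elementary functions and random draws at unit cost. The algorithm needs only magnitudes and precisions of order $e^{\pm\mathrm{poly}}$.

## 5 Hardness results

Theorem 1 allows exponentially small weights, but its cost is polynomial in $\kappa$ and $1/\lambda$. We now show that both dependences are needed. Parameters are rational, $N$ is the input length in bits, and $c>0$ is an absolute constant.

**Theorem 2.** Approximating $W_2(p,q)$ within a factor $2^{N^c}$ is PSPACE-hard. This holds even if $p$ and $q$ have the same components, all covariances are diagonal and positive definite, and only two weights differ. The same hardness holds for $G_\lambda(v)$, for any $\lambda\in[0,1]$, with $R\le\mathrm{poly}(N)$.

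**Theorem 3.** Approximating $W_2(p,q)$ within a factor $2^{N^c}$ is NP-hard even if all of the following hold:

- all components are spherical, with variances in $[1-1/d,1]$;
- all means have norm at most $2/d$;
- all weights lie between $(1-1/d)/K$ and $(1+1/d)/K$.

The same hardness holds for $G(v)$, and for $G_\lambda(v)$ with $\lambda$ given in binary.

Consequently, $\kappa$ cannot be replaced by $\log\kappa$ in the running time of Theorem 1 unless $\mathrm{PSPACE}=\mathrm{BPP}$. Likewise, $1/\lambda$ cannot be replaced by $\log(1/\lambda)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 6 Conclusion

Damped proximal steps for well-conditioned GMM policies can be computed in the true Wasserstein geometry in fully polynomial time. Removing either the damping or the conditioning makes even exponentially crude approximation hard.

Theorem 1(b) does not cover long steps, and we make no claim of global convergence of the policy. The polynomial bounds are not optimized, and the algorithm has not been tested experimentally.

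## Appendix

In Parts 1–4, "poly" denotes a fixed polynomial in $d,K,R,\kappa$ and any further arguments shown.

### 1. Proof of Lemma 1

For $u\in H^1(p)$ and $a\in\mathbb R^K$, set

$$
F(u,a)=2\int uf-\mathcal E(u)-\eta\sum_i\int(u-a_i)^2p_i .
$$

Clearly $\sup F\le\|f\|_{-1}^2$. Choosing $a_i=E_{\phi_i}u$ and using (4) gives $\sup F\ge\|f\|_{-1}^2/(1+\eta\kappa)$.

With $\bar a=\sum_ia_ir_i$, we can write

$$
F=2\langle u,g+\eta\bar a\rangle-\mathcal E(u)-\eta\langle u,u\rangle-\eta\sum_i\alpha_ia_i^2 .
$$

For fixed $a$, the maximizer is $u=T(g/\eta+\bar a)$. Since $\sum_j\langle r_i,Tr_j\rangle=\alpha_i$, we have $a^\top\mathsf La=\sum_i\alpha_ia_i^2-\langle\bar a,T\bar a\rangle$. Therefore

$$
\max_uF=\eta^{-1}\langle g,Tg\rangle+2a^\top b-\eta\,a^\top\mathsf La .
$$

Taking $f=0$ and using (5) gives the claimed lower bound on $\mathsf L$. In particular, its kernel consists of the constants. Since $\sum_ib_i=0$, maximizing over $a$ gives $\sup F=\Phi(f)$. ∎

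At the maximizer, the quadratic part of $-F$ equals the maximum value. We record for later use that

$$
a=\mathsf L^+b/\eta,\qquad u=T(g/\eta+\bar a),\qquad
\mathcal E(u)\le\Phi(f)\le2\int uf-\mathcal E(u). \tag{6}
$$

### 2. Proof of Lemma 2

*Step 1: bounds near a cut.* Write $p_U=\sum_{i\in U}p_i$, $r_U=p_U/p$ and $\xi_{U,i}=\mathbf 1_{i\in U}-r_U$. For $U=U_e$, define

$$
\nu_e=\hat o_e^{-1}\sum_{i\in U,\,j\notin U}\min(p_i,p_j).
$$

Every pair crossing the cut has $\hat o_{ij}\le\hat o_e$, because the tree is maximal. Hence $\frac12\le\int\nu_e\le2K^2$. Also,

$$
\sum_ip_i\xi_{U,i}^2=r_U(1-r_U)\,p\le\min(p_U,p_{U^c})\le\hat o_e\nu_e. \tag{7}
$$

The gradient of $\log p_U$ is a weighted average of the scores $-S_i^{-1}(x-\mu_i)$. Its Hessian is their covariance minus the average of the $S_i^{-1}$. These are bounded by $\mathrm{poly}\cdot(1+|x|)$ and $\mathrm{poly}\cdot(1+|x|)^2$, respectively.

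Now $r_U$ is the logistic function of $\log p_U-\log p_{U^c}$. The first two derivatives of the logistic function are at most $r_U(1-r_U)$ in absolute value. Thus

$$
|\nabla r_U|+|\mathcal Dr_U|\le\mathrm{poly}\cdot(1+|x|)^2\,r_U(1-r_U). \tag{8}
$$

The operator $\mathcal D$ is essentially self-adjoint on $C_c^\infty$ (Bakry et al., 2014), so (8) places $r_U$ in its domain.

*Step 2: identities.* From $T=I+T\mathcal D/\eta$, applied twice and once respectively, we obtain

$$
\mathbf 1_U^\top\mathsf L\mathbf 1_{U'}
=\sum_i\int p_i\xi_{U,i}\xi_{U',i}
+\frac1\eta\int\nabla r_U\cdot\nabla r_{U'}\,p
-\frac1{\eta^2}\langle\mathcal Dr_U,T\mathcal Dr_{U'}\rangle, \tag{9}
$$

$$
b(U)=\dot\alpha(U)-\sum_i\int p_ih_i\xi_{U,i}+\frac1\eta\langle g,T\mathcal Dr_U\rangle. \tag{10}
$$

Identity (10) holds for any $f=\sum_ip_ih_i$ with $h_i\in L^2(\phi_i)$ and $\int p_ih_i=\dot\alpha_i$.

Each required number is therefore a combination of polynomially many terms $\langle\varphi,\psi\rangle$ or $\langle\varphi,T\psi\rangle$, with coefficients $\pm1$, $\eta^{-1}$ or $-\eta^{-2}$. Here $\varphi$ and $\psi$ are among

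$$
g_v,\quad \sqrt{r_i}\,h_i,\quad
\frac{\sqrt{r_i}\,\xi_{U_e,i}}{\sqrt{\hat o_e}},\quad
\frac{\partial_kr_{U_e}}{\sqrt{\hat o_e}},\quad
\frac{\mathcal Dr_{U_e}}{\sqrt{\hat o_e}}.
$$

For $v\in\mathcal B$ we have $\alpha_ih_i^2\le\mathrm{poly}\cdot(1+|x|)^4$. Together with (7) and (8), this shows that each listed function satisfies

$$
\varphi^2p\le\mathrm{poly}\cdot(1+|x|)^4\,\nu,
$$

where $\nu$ is one of the $\phi_i$ or $\nu_e$.

On the unit ball every $p_i$ is at least $e^{-\mathrm{poly}}$. Hence $o_{ij}\ge e^{-\mathrm{poly}}$ and $\nu\le e^{\mathrm{poly}}p$. By Gaussian tails, the integral of $(1+|x|)^4\nu$ outside a ball of radius $\mathrm{poly}(\log(1/\delta'))$ is at most $\delta'$.

It follows that $\int(1+|x|)^4\nu\le\mathrm{poly}$, and that all listed functions have polynomially bounded $L^2(p)$ norms. With inverse-polynomial error, we may set $\varphi=0$ outside such a ball. Then $\varphi^2p\le Q\nu$ for a polynomially bounded $Q$.

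*Step 3: importance sampling.* Let $|\nu|=\int\nu$. Draw $X_0\sim\nu/|\nu|$ and $X_1\sim T(X_0,\cdot)$, and put

$$
Y=|\nu|\,\frac{\varphi(X_0)\,p(X_0)}{\nu(X_0)}\,\psi(X_1).
$$

Then $EY=\langle\varphi,T\psi\rangle$. Since $T$ preserves $p$,

$$
EY^2=|\nu|\int\frac{\varphi^2p}{\nu}\,T(\psi^2)\,p\le|\nu|\,Q\,\langle\psi,\psi\rangle\le V
$$

for a polynomially bounded $V$. For $\langle\varphi,\psi\rangle$, take $X_1=X_0$.

Clipping $Y$ at $\pm V/\delta'$ changes its mean by at most $\delta'$. After clipping, Hoeffding's inequality applies. Sufficiently small inverse-polynomial errors are also harmless, both in $|\nu|$ and in the total variation law of $(X_0,X_1)$.

*Step 4: simulation.* Each $\min(p_i,p_j)$ is log-concave. We use the following result of Applegate and Kannan (1991); see also Lovász and Vempala (2006). A log-concave function on a ball, with Lipschitz logarithm, can be integrated to relative error $\delta'$ and sampled to total variation error $\delta'$. The time is polynomial in the dimension, the radius, the Lipschitz constant and $1/\delta'$. This supplies $\hat o_{ij}$, $|\nu|$ and $X_0$.

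To generate $X_1$, truncate the exponential time at $\eta^{-1}\log(1/\delta')$ and use the Euler scheme with step $\tau$. Since

$$
x\cdot\nabla\log p\le-|x|^2/\kappa+R\sqrt\kappa\,|x|,
$$

the diffusion started in our ball has polynomially bounded moments of each fixed order. Girsanov's theorem, as in Dalalyan (2017), bounds its relative entropy with respect to the Euler scheme by

$$
\tfrac14\int E\,\big|\nabla\log p(X_t)-\nabla\log p(X_{\tau\lfloor t/\tau\rfloor})\big|^2dt .
$$

By the Hessian bound in Step 1, this is at most $\tau\,\mathrm{poly}(1/\eta,\log(1/\delta'))$. Pinsker's inequality shows that an inverse-polynomial $\tau$ suffices. ∎

### 3. Proof of Lemma 3

We prove the bound with $O(\delta)$ in place of $\delta$, for small $\delta$. Let

$$
\omega_i=|\dot\alpha_i|/\alpha_i+|\dot\mu_i|+\|B_i\|_F,\qquad n_v=\sqrt{G_*(v)}.
$$

Singleton cuts give $|\dot\alpha_i|\le\omega\alpha_i$, so $\omega_i\le3\omega$. Also $\sum_i\alpha_i\omega_i^2\le3n_v^2$. By (4) and Cauchy–Schwarz, if $E_{\phi_i}k_i=0$ for all $i$, then

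$$
\Big\|\sum_ip_ik_i\Big\|_{-1}^2\le\kappa\sum_i\alpha_iE_{\phi_i}k_i^2. \tag{11}
$$

We also use a Taylor estimate. In a parameter neighborhood of radius $1/\mathrm{poly}$, the first two parameter derivatives of a Gaussian density, divided by $\phi_i$, have $L^4(\phi_i)$ norm at most poly. Indeed, each is a polynomial of degree at most four times the exponential of a quadratic with small coefficients.

*Step 1: a bounded perturbation.* Clip $h_i$ at $\pm Q\omega_i$, and add a constant to restore its mean. Call the result $h_i^\circ$. Then

$$
\|h_i^\circ-h_i\|_{L^2(\phi_i)}\le\frac{\|h_i\|_{L^4(\phi_i)}^2}{Q\omega_i}\le\frac{\mathrm{poly}\cdot\omega_i}{Q}.
$$

Take $Q=\mathrm{poly}(1/\delta)$ large, so that also $|h_i^\circ|\le6Q\omega$. Put $f^\circ=\sum_ip_ih_i^\circ$ and $p^\circ=p+f^\circ$.

The remainder $p_i^v/p_i-1-h_i$ has mean zero and $L^2(\phi_i)$ norm at most $\mathrm{poly}\cdot\omega_i^2$. For small inverse-polynomial $\omega$, (11) gives

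$$
\|f^\circ-f_v\|_{-1}\le\delta n_v,\qquad \|p^v-p^\circ\|_{-1}\le2\delta n_v .
$$

We may also assume $p^\circ\ge(1-\delta)p$. Put $H=\|f^\circ\|_{-1}$. Applying (2) with base $p^\circ$, and then with base $p$, gives

$$
W_2(p^\circ,p^v)\le6\delta n_v,\qquad W_2(p,p^\circ)\le(1+\delta)H. \tag{12}
$$

*Step 2: a test function with small oscillation.* Let $(u,a)$ be the maximizer (6) for $f^\circ$, with $\eta=\delta/\kappa$. Use the tree for $\hat o=o$.

We have $\sum_ip_i|\xi_{U,i}|=2r_U(1-r_U)p$ and $\|Tg\|_\infty\le6Q\omega$. Thus (7), (8), (10) and shortness imply

$$
|b(U_e)|\le\mathrm{poly}(1/\delta)\,\omega\,o_e .
$$

Orient each tree edge $e=(i,j)$ so that $i\in U_e$. Then $b=\sum_eb(U_e)(\mathbf 1_i-\mathbf 1_j)$. By the maximum principle, the oscillation of $\mathsf L^+(\mathbf 1_i-\mathbf 1_j)$ is the effective resistance between $i$ and $j$. By Lemma 1, this is at most $2/o_e$. Hence (6) gives

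$$
\operatorname{osc}u\le\mathrm{poly}(1/\delta)\,\omega .
$$

*Step 3: smoothing.* Let $Pu(x)=E\,u((1-\tau)x+\sqrt\tau Z)$, with $Z$ standard normal and $\tau\le\frac12$. The adjoint $P^*$ maps $\phi_i$ to a Gaussian with mean $(1-\tau)\mu_i$ and covariance between $(1-2\tau)S_i$ and $(1-\tau/2)S_i$. Completing the square gives

$$
P^*\phi_i\le(1-2\tau)^{-d/2}e^{\tau|\mu_i|^2}\phi_i .
$$

For a suitable $\tau=1/\mathrm{poly}(1/\delta)$, it follows that $\mathcal E(Pu)\le(1+\delta)\mathcal E(u)$.

Each component of $P^*f_v-f_v$ has mass zero and is an integral of mixed second parameter derivatives. The Taylor estimate and (11) therefore give $\|P^*f_v-f_v\|_{-1}\le\delta n_v$ for such $\tau$. Since $\mathcal E(u)\le H^2$,

$$
\int(Pu)f^\circ\ge\int uf^\circ-4\delta n_vH .
$$

Finally, $\|\nabla^2Pu\|\le\operatorname{osc}(u)/\tau\le\delta$ once $\omega$ is small enough. By (3), (6) and Lemma 1,

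$$
(1+\delta)W_2^2(p,p^\circ)\ge\frac{H^2}{1+\delta}-\delta H^2-8\delta n_vH .
$$

Combining this with (12) and $|H-\sqrt{G(v)}|\le\delta n_v$ proves the lemma. ∎

### 4. Proof of Theorem 1

Lemma 1 gives $y^\top My\ge y_e^2/4$ for each tree edge $e$. Hence $M\succeq I/(4K)$.

Suppose all estimates in Lemma 2 have error at most $\delta$, and symmetrize the estimated matrices. The possibly large terms $\dot\alpha(U_e)/\sqrt{\hat o_e}$ are known exactly. For every $v$:

- the error in $\langle g_v,Tg_v\rangle$ is at most $|\mathcal B|\delta\,G_*(v)$;
- the squared norm of the error in $\tilde b(v)$ is at most $K|\mathcal B|\delta^2G_*(v)$;
- the estimate of $M$ lies between $(1-4K^2\delta)M$ and $(1+4K^2\delta)M$.

Since $|\mathcal B|=O(Kd^2)$, an inverse-polynomial $\delta$ makes the error in $\Phi(f_v)$ at most $\frac\varepsilon{20}(\Phi(f_v)+\lambda G_*(v))$. Lemma 1 then gives $|\hat G-G_\lambda|\le\frac\varepsilon{10}G_\lambda$, which proves (a).

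Part (b) follows from Lemma 3 with accuracy $\varepsilon\lambda/10$. A union bound over the estimates gives the stated probability. ∎

### 5. Proof of Corollary 1

Let $W=\sup_sW_2(\pi(\cdot\mid s),\pi'(\cdot\mid s))$. Then $|\bar A|\le L_AW$, and the state laws at time $t$ differ by at most $tL_PW$ in total variation. Thus

$$
|J(\pi')-J(\pi)-L_\pi(\pi')|\le2L_AL_PW^2\sum_tt\gamma^t .
$$

Theorem 1(b) gives $W^2\le\sup_s\hat G_s(v_s)/(1-\varepsilon)$. ∎

### 6. Proof of Theorem 2

*Step 1: a connectivity problem.* Take a quantified formula $Q_1z_1\cdots Q_nz_n\,\Psi(z)$ of large size $s$, where $z\in\{\pm1\}^n$ and $\Psi$ is in conjunctive normal form. Deciding its truth is PSPACE-complete.

We define a set $\mathcal S$ of *nodes* $a$, each with a level $l(a)\in\{1,\dots,n+1\}$. *Links* join pairs of nodes, and each link carries a test $z_k=\pm1$.

At level $n+1$ there is a chain of nodes from $\mathrm{in}_{n+1}$ to $\mathrm{out}_{n+1}$. Each consecutive pair represents one clause and is joined by one link for each literal of that clause.

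At level $k\le n$ there are nodes $\mathrm{in}_k$ and $\mathrm{out}_k$, linked as follows.

- If $Q_k=\exists$, link $\mathrm{in}_k$ to $\mathrm{in}_{k+1}$, and $\mathrm{out}_{k+1}$ to $\mathrm{out}_k$, under each of the two tests on $z_k$.
- If $Q_k=\forall$, add a node $\mathrm{mid}_k$ of level $k$. Under $z_k=-1$, link $\mathrm{in}_k$ to $\mathrm{in}_{k+1}$, and $\mathrm{out}_{k+1}$ to $\mathrm{mid}_k$. Under $z_k=1$, link $\mathrm{mid}_k$ to $\mathrm{in}_{k+1}$, and $\mathrm{out}_{k+1}$ to $\mathrm{out}_k$.

Form an undirected graph on the pairs $(a,z)$. A *link edge* joins $(a,z)$ to $(a',z)$ if $z$ passes the test of a link between $a$ and $a'$. A *rewriting edge* joins $(a,z)$ to $(a,z')$ if $z_k=z_k'$ for all $k<l(a)$.

Contract the rewriting edges and fix $z_1,\dots,z_{k-1}$. The part of the graph at levels $\ge k$ consists of the two parts for $z_k=\pm1$. They are connected in parallel if $Q_k=\exists$, and in series if $Q_k=\forall$. By induction, $\mathrm{in}_1$ is connected to $\mathrm{out}_1$ exactly when the formula is true.

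*Step 2: the mixture.* Put

$$
\Gamma=2^{s^2},\qquad \sigma_k=\Gamma^{n+1-k},\qquad m=64(n+1)s^2,\qquad d=n+|\mathcal S| .
$$

Write actions as $x=(\sigma_1w_1,\dots,\sigma_nw_n,y)$, with $y\in\mathbb R^{\mathcal S}$. All components have independent coordinates.

- Each node $a$ has a component of weight $\sigma_{l(a)}^2$, with $w\sim\mathcal N(0,I)$ and $y\sim\mathcal N(e_a,m^{-2}I)$.
- Each link $(a,a')$ with test $z_k=\varsigma$ has $m+1$ components of weight $1$. In the $j$th, for $0\le j\le m$, we take $y\sim\mathcal N(e_a+\frac jm(e_{a'}-e_a),m^{-2}I)$ and $w_k\sim\mathcal N(\varsigma,m^{-2})$. The other coordinates of $w$ are standard.

Thus $d=O(s)$ and $K=O(s^4)$. Let $Z$ be the total weight and $p$ the normalized mixture. Put $\tilde{\mathcal E}=Z\mathcal E$ and $f=f_v=\phi_{\mathrm{in}_1}-\phi_{\mathrm{out}_1}$.

*Step 3: true formulas.* Associate with $(a,z)$ the cube of side $2/m$ centered at $(w,y)=(z,e_a)$. The cubes of two adjacent vertices differ by a translation $h$. By integration along $h$ and Jensen's inequality, the averages of $u$ over them differ in square by at most

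$$
(m/2)^d\int_{\text{convex hull}}|\partial_hu|^2\,dw\,dy .
$$

For a link edge, the density of $Zp$ in these coordinates is at least $2^{-O(d)}$ on the hull, and $|\partial_hu|^2\le2|\nabla_xu|^2$.

For a rewriting edge, the density is at least $2^{-O(d)}\sigma_{l(a)}^2$. Only coordinates $k\ge l(a)$ change, so $|\partial_hu|^2\le4n\sigma_{l(a)}^2|\nabla_xu|^2$.

In both cases the squared difference is at most $m^{O(d)}\tilde{\mathcal E}(u)$.

The two terminal components have weight $\sigma_1^2$ and largest variance $\sigma_1^2$. By the Poincaré inequality, the variance of $u$ under either is at most $\tilde{\mathcal E}(u)$. The same bound $m^{O(d)}\tilde{\mathcal E}(u)$ therefore compares its mean with the averages over its cubes.

Summing along a simple path, which has at most $2^d$ edges, gives

$$
G(v)/Z\le m^{O(d)}=2^{O(s\log s)} .
$$

*Step 4: false formulas.* Let $\chi(a,z)$ be the indicator of the connected component of $\mathrm{in}_1$. Fix a smooth $\zeta:\mathbb R\to[-1,1]$ with $\zeta(t)=\operatorname{sign}t$ for $|t|\ge\frac12$. Let $\chi_a(w)$ be the multilinear extension of $\chi(a,\cdot)$, evaluated at $(\zeta(w_k))_k$. Then:

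- $\chi_{\mathrm{in}_1}=1$ and $\chi_{\mathrm{out}_1}=0$;
- $\chi_a$ depends only on the $w_k$ with $k<l(a)$, so $|\nabla_x\chi_a|^2=O(n\Gamma^{-2}\sigma_{l(a)}^{-2})$;
- for a link $(a,a')$ with test $z_k=\varsigma$, we have $\chi_a=\chi_{a'}$ on $\{\varsigma w_k\ge\frac12\}$.

Define

$$
u=\frac{\sum_ae^{my_a}\chi_a(w)}{\sum_ae^{my_a}} .
$$

Its first two derivatives are polynomially bounded in $s$.

Consider a component belonging to a node $a$ or a link $(a,a')$. Except with probability $2de^{-m/2}$, all its coordinates of variance $m^{-2}$ are within $1/8$ of their means. On that event, each node other than $a$ (or $a,a'$) has softmax weight at most $e^{-m/4}$. Thus $u-\chi_a$ and its gradient are $O(d^2me^{-m/4})$.

All weights are at most $\Gamma^{2n}$, and $e^{-m/2}\le\Gamma^{-32(n+1)}$. Each component therefore contributes $O(n\Gamma^{-2})$ to $\tilde{\mathcal E}(u)$. Also $\int uf\ge\frac12$. Hence

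$$
G(v)/Z\ge\Omega\big(\Gamma^2/(Kn)\big)=2^{2s^2-O(\log s)} .
$$

*Step 5: conclusion.* The two cases differ by a factor $2^{\Omega(s^2)}$, while $N$ and $R$ are polynomial in $s$. In the present units $G_*(v)=2Z$, so damping with $\lambda\le1$ preserves the gap. Rescaling to Assumption 1 multiplies $G$ and $G_*$ by the same factor.

To pass to the distance, take $q=p+tf$. Inequality (2) gives $W_2^2(p,q)\le4t^2G(v)$.

Let $G_-$ be the lower bound on $G(v)$ in Step 4. It is witnessed in the first supremum of (1) by a multiple $u'$ of $u$ whose Hessian is at most $2^{\mathrm{poly}(s)}$. For a sufficiently small $t=2^{-\mathrm{poly}(s)}$, all weights of $q$ are positive, and (3) applied to $tu'$ gives $W_2^2(p,q)\ge t^2G_-/2$. The gap is preserved. ∎

### 7. Proof of Theorem 3

*Step 1: a polytope.* Take a 3-CNF formula with a large even number $d$ of variables, no repeated clauses, and three distinct variables in each clause. Identify literals with the vectors $\pm e_k$.

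Let the vectors $c_j$ consist of all $\pm e_k$ and, for each clause, minus the sum of its literals. Put $\Psi(x)=\max_jc_j\cdot x$. A satisfying assignment $z\in\{\pm1\}^d$ has $\Psi(z)=1$.

Suppose the formula is unsatisfiable and $\Psi(x)\le1$. Then all $|x_k|\le1$, and the signs of $x$ violate some clause. The three coordinates of that clause have absolute values summing to at most $1$. Hence $|x|^2\le d-2$. By homogeneity,

$$
\Psi(x)\ge|x|/\sqrt{d-2}\qquad\text{for all }x. \tag{13}
$$

*Step 2: the mixture.* Put $k=d^{10}$ and $h=k^{-3}$. Let $p$ be the uniform mixture of all $\mathcal N(c_j/d,I)$ and of $\psi_l=\mathcal N(0,(1+lh)^{-1}I)$ for $0\le l\le k$. With $\phi$ the standard normal density, define

$$
F=\phi\cdot\big(1-e^{-h|x|^2/2}\big)^k=\sum_{l=0}^k(-1)^l\binom kl(1+lh)^{-d/2}\psi_l .
$$

Then $f=F-(\int F)\,p$ equals $f_v$ for a rational change $v$ of the weights, of polynomial bit length. Put $r_*=2\sqrt k$ and $A=(2hk)^{2k}e^{-2k}$.

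*Step 3: unsatisfiable formulas.* All overlaps are at least $1/(2K)$, and all variances are at most $1$. So (4) and (5) give $\operatorname{Var}_pu\le(1+4K)\mathcal E(u)$. Since $\int uf=\int(u-E_pu)F$,

$$
G(v)\le(1+4K)\int F^2/p .
$$

We have $F\le\phi\cdot(h|x|^2/2)^k$ and $p\ge\phi\,e^{\Psi/d}/(2K)$. The function $4k\log r-r^2/2$ is $1$-strongly concave, with its maximum at $r_*$. Using (13),

$$
G(v)\le O(K^2)\,A\int\exp\Big(-\frac{(|x|-r_*)^2}{2}-\frac{|x|}{d\sqrt{d-2}}\Big)dx
\le k^{O(d)}A\,e^{-r_*/(d\sqrt{d-2})} .
$$

*Step 4: satisfiable formulas.* Let $z$ be a satisfying assignment and put $x_*=r_*z/\sqrt d$. Then

$$
F(x_*)\ge\tfrac12(2hk)^k\phi(x_*),\qquad
p(x_*)\le2\phi(x_*)\,e^{r_*/(d\sqrt d)} .
$$

On the ball of radius $1/k$ around $x_*$, both $F$ and $p$ vary by bounded factors. Moreover,

$$
\int F\le h^kE_\phi(|x|^2/2)^k\le h^k(k+d)^k\le(3hk/2)^k .
$$

Thus $f\ge F/2$ on that ball. The test function $u=(1-k^2|x-x_*|^2)_+^3$ gives

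$$
G(v)\ge k^{-O(d)}\frac{F(x_*)^2}{p(x_*)}\ge k^{-O(d)}A\,e^{-r_*/(d\sqrt d)} .
$$

*Step 5: conclusion.* Since $(d-2)^{-1/2}-d^{-1/2}\ge d^{-3/2}$, the two bounds differ by a factor of at least

$$
\exp\big(2d^{5/2}-O(d\log d)\big).
$$

Both bounds are at least $2^{-\mathrm{poly}(d)}$, and $G_*(v)\le2^{\mathrm{poly}(d)}$. So a suitable $\lambda=2^{-\mathrm{poly}(d)}$ preserves the gap.

As in Step 5 of Part 6, the gap transfers to $W_2(p,p+tf)$ for a sufficiently small $t=2^{-\mathrm{poly}(d)}$. Such a $t$ also keeps the weights in the stated range. The input length is polynomial in $d$, which completes the proof. ∎
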